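\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Limits of identification by heteroskedasticity in the Gaussian and Student's $t$ mixture vector autoregressive model with an unknown number of regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The structural Gaussian and Student's $t$ mixture vector autoregression identifies its shocks from the error covariance matrices of a known number of latent regimes. We study inference on the impact matrix when this number is unknown. Without restrictions on the regimes, such inference is impossible: the distribution of $T$ observations from any model is reproduced, up to a vanishing error, by a model with any prescribed impact matrix and polylogarithmically many regimes. We then allow at most $M$ regimes from a compact set, with weights bounded below by a small constant. At an interior model with $M_0$ regimes, whose Student's $t$ regimes differ in location or scale, the smallest diameter of a uniformly valid confidence set is of exact order $T^{-1/(2k)}$, where $k=1+\lfloor (M-M_0)/r\rfloor$ and $r$ is the least number of Gaussian regimes whose removal destroys identification. In this setting, two true Student's $t$ regimes give the order $T^{-1/2}$ for every fixed $M$. If either of the two is Gaussian, one spare regime slows it to $T^{-1/4}$.
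\end{abstract}

\section{Introduction}
Changes in volatility are a popular source of identification in structural vector autoregressive (VAR) models. If the error covariance matrix differs across regimes while the relative impact effects stay fixed, the shocks are found by diagonalizing the covariance matrices simultaneously (Rigobon, 2003; Lanne and L\"utkepohl, 2010; Lanne, L\"utkepohl, and Maciejowska, 2010). Virolainen (2021) applies this idea to the Gaussian and Student's $t$ mixture VAR (G-StMVAR) model, whose latent regimes also have their own means and autoregressive matrices. His maximum likelihood estimator is consistent and, under high-level conditions, asymptotically normal, which makes economic restrictions on the impact matrix testable.

As he points out, this theory needs the number of regimes to be correctly specified, since a superfluous regime leaves some parameters unidentified. One might hope that the impact matrix escapes the problem. It is common to all regimes, and the regimes that are really present already determine it. This paper establishes how far that hope is justified.

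Our starting point is that a Gaussian regime can be split into several regimes with different means and any smaller error covariance matrix we like. The split stays within the G-StMVAR class and has almost no effect on the distribution of the data. Consequently, if the number and the parameters of the regimes are unrestricted, every impact matrix is compatible with every model, and no test of a restriction on the impact matrix has power above its level (Theorem~\ref{thm:any}).

We then suppose that there are at most $M$ regimes, taken from a compact set, with weights bounded below by a sufficiently small constant. Let the true model be an interior one with $M_0$ regimes, and let $r$ be the least number of its Gaussian regimes whose removal destroys identification, with $r=\infty$ if there is no such number. Every uniformly valid confidence set then has diameter at least of order $T^{-1/(2k)}$, where $k=1+\lfloor(M-M_0)/r\rfloor$ (Theorem~\ref{thm:lower}). A single confidence set attains this order, provided that no two true Student's $t$ regimes have the same location and scale matrix (Theorem~\ref{thm:upper}). The two types of regimes thus behave differently. Identification that rests on Student's $t$ regimes keeps the usual rate for any fixed number of spare regimes, whereas identification that needs a Gaussian regime does not.

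Difficulties with identification by heteroskedasticity have been studied by Lewis (2022) and Bacchiocchi, Bastianin, Kitagawa, and Mirto (2024), who consider nearly or exactly proportional variance changes, and by Koles\'ar and Plagborg-M{\o}ller (2025), who consider neglected nonlinearity. In our lower bounds the model class is correctly specified and the identifying condition holds. Shang and Wo\'zniak (2026) deliberately allow superfluous volatility regimes. Our slow rates are caused by regime-specific means, and they disappear when the regimes are required to share one mean.

The closest technical work concerns overfitted mixtures of independent observations (Chen, 1995; Ho and Nguyen, 2015; Heinrich and Kahn, 2018). Wu and Yang (2020) obtain the rate $T^{-1/(2k)}$ for the common variance of a univariate Gaussian mixture with $k$ components, and we borrow their use of Gauss quadrature and moment matching. Our upper bound uses the expansion method of Ho and Nguyen (2015) and a moment theorem of Zhang and Zhang (2026). These papers do not cover a matrix that diagonalizes all the components, nor mixtures whose weights are tied to the autoregressive dynamics. The new ingredients here are the splitting of a regime within the model class, the role of the integer $r$, and a rigidity property of stationary Student's $t$ regimes with unknown degrees of freedom.

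Section~\ref{sec:model} recalls the model, and Section~\ref{sec:split} describes the splitting. Sections~\ref{sec:any} and~\ref{sec:bounded} treat an unrestricted and a bounded number of regimes, and Section~\ref{sec:build} discusses model building. Appendix~\ref{ap:prop} collects properties of the regimes, and Appendix~\ref{ap:proofs} contains the proofs.

We write $n_N(\cdot;b,\Sigma)$ and $t_N(\cdot;b,\Sigma,\nu)$ for the $N$-dimensional Gaussian and Student's $t$ densities with mean $b$, covariance matrix $\Sigma$, and $\nu>2$ degrees of freedom. The symbols $\KL$ and $\TV$ stand for Kullback--Leibler divergence and total variation distance, $\one_p$ is a vector of $p$ ones, and $\|\cdot\|$ is the Frobenius norm. The $k$-point Gauss--Hermite distribution is the distribution on $k$ points whose first $2k-1$ moments are those of the standard normal. Its smallest probability is denoted by $w_k$.

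\section{The Structural G-StMVAR Model}\label{sec:model}
Fix the dimension $d\geq2$ and the autoregressive order $p\geq1$. Put $\by_{t-1}=(y_{t-1},\dots,y_{t-p})$, $Y_t=(y_t,\by_{t-1})$, $N=d(p+1)$, and $J=\one_{p+1}\otimes I_d$. Let $\mathcal T$ be the space of symmetric $(N\times N)$ block Toeplitz matrices with $(d\times d)$ blocks.

We describe a regime by the stationary density it assigns to $Y_t$. This is $n_N(\cdot;J\mu,\Sigma)$ for a Gaussian regime and $t_N(\cdot;J\mu,\Sigma,\nu)$ for a Student's $t$ regime, where $\mu\in\R^d$ and $\Sigma\in\mathcal T$ is positive definite. Partitioning $\Sigma$ conformably with $(y_t,\by_{t-1})$, the autoregressive matrices and the error covariance matrix are
\begin{equation}\label{eq:yw}
\boldsymbol A=[A_1:\dots:A_p]=\Sigma_{1p}\Sigma_p^{-1},\qquad
\Omega(\Sigma)=\Sigma_1-\Sigma_{1p}\Sigma_p^{-1}\Sigma_{1p}'.
\end{equation}
These equations match the positive definite elements of $\mathcal T$ one-to-one with the stable VARs having a positive definite error covariance matrix (Whittle, 1963). The correspondence is smooth in both directions.

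A G-StMVAR model $\theta$ is a finite unordered collection of distinct regimes $f_m$ with positive weights $\alpha_m$ that sum to one. Let $f_\theta=\sum_m\alpha_mf_m$. Integrating out either the newest or the oldest observation gives the same density $\bar f_\theta$, and the transition density of the model is
\begin{equation}\label{eq:trans}
f_\theta(y_t,\by_{t-1})/\bar f_\theta(\by_{t-1}).
\end{equation}
The process is ergodic, and $Y_t$ has stationary density $f_\theta$ (Virolainen, 2021, Theorem~1). We denote the stationary distribution of $y_{-p+1},\dots,y_T$ by $P_\theta^T$.

In the structural model, the matrices $\Omega_m=\Omega(\Sigma_m)$ of the regimes satisfy
\begin{equation}\label{eq:decomp}
\Omega_m=W\Lambda_mW',\qquad \Lambda_m=\mathrm{diag}(\lambda_{m1},\dots,\lambda_{md}),
\end{equation}
for one nonsingular $W$. The time-varying impact matrix of Virolainen (2021) is $W$ with rescaled columns, so we refer to $W$ itself as the impact matrix. Call a set of regimes \emph{identifying} if, for all $i\neq j$, the ratio $\lambda_{mi}/\lambda_{mj}$ takes at least two values on the set. His identifying assumption then reads as follows.

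\begin{assumption}\label{as:id}
The decomposition~(\ref{eq:decomp}) exists, and the set of all regimes is identifying.
\end{assumption}

Under Assumption~\ref{as:id}, $W=W(\theta)$ is unique up to the order and scaling of its columns. We do not distinguish between such versions. Accordingly, the distance $\varrho(W,\tilde W)$ is obtained by scaling all columns to unit length and minimizing $\|W-\tilde W\Pi\|$ over signed permutation matrices $\Pi$.

\section{Splitting a Gaussian Regime}\label{sec:split}
The error that is orthogonalized in~(\ref{eq:decomp}) is the deviation of $y_t$ from the conditional mean of an unobserved regime. The observable forecast error also contains the uncertainty about that mean. The following lemma moves an arbitrary part $D$ of the error covariance matrix from the first source to the second.

\begin{lemma}\label{lem:split}
Let $(\mu,\Sigma)$ be a Gaussian regime, and let $D$ be positive semidefinite of rank $\ell\geq1$ with $\Omega(\Sigma)-D$ positive definite. There are a $(d\times\ell)$ matrix $V$ and $\tau\in(0,1)$ with the following properties.
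\begin{enumerate}
\item[(i)] The matrix $\Sigma_D=\Sigma-JVV'J'\in\mathcal T$ is positive definite, and $\Omega(\Sigma_D)=\Omega(\Sigma)-D$.
\item[(ii)] Let $k\geq1$, and let $X$ have $\ell$ independent coordinates with the $k$-point Gauss--Hermite distribution. The mixture $g_k=\E\,n_N(\cdot;J(\mu+VX),\Sigma_D)$ of $k^\ell$ Gaussian regimes satisfies
\[
\KL\big(g_k\,\|\,n_N(\cdot;J\mu,\Sigma)\big)\leq \frac{2\ell\,\tau^{2k}}{1-\tau}.
\]
\item[(iii)] $\|V\|^2+\tau\leq C\|D\|$, where $C$ depends only on $\Sigma$.
\end{enumerate}
\end{lemma}

For example, let $p=1$, let the regime be standard Gaussian white noise, and take $D=uu'$ with $0<|u|<1$. For $k=2$ the lemma gives two equally weighted regimes with means $\pm u/\sqrt{1+|u|^2}$, autoregressive matrix $-uu'$, and error covariance matrix $I_d-uu'$. The error covariance matrix moves by $|u|^2$ in a direction of our choice, while the divergence is only $O(|u|^8)$ as $u\to0$.

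\section{Unrestricted Number of Regimes}\label{sec:any}
Lemma~\ref{lem:split} does not require $D$ to be small. Every regime can therefore be given an error covariance matrix of the form $W\Lambda W'$, whatever $W$ is.

\begin{theorem}\label{thm:any}
Let $\theta_0$ be any G-StMVAR model of order $p$, not necessarily satisfying~(\ref{eq:decomp}), and let $W$ be any nonsingular $(d\times d)$ matrix. There is a constant $C$, depending on $\theta_0$ and $W$, with the following property. For all $T\geq1$ and $\varepsilon\in(0,1/2)$, some model $\theta$ of order $p$ with at most $C\log^{d+2}(T/\varepsilon)$ regimes satisfies Assumption~\ref{as:id} and
\[
W(\theta)=W,\qquad \TV(P_\theta^T,P_{\theta_0}^T)\leq\varepsilon .
\]
If all regimes of $\theta_0$ are Gaussian, $C\log^d(T/\varepsilon)$ regimes suffice.
\end{theorem}

Consider any restriction that some nonsingular $W$ satisfies, such as a zero or sign restriction. Suppose that a test of it has level $a$ over the structural models of order $p$ with any number of regimes. Letting $\varepsilon\to0$ shows that the test rejects with probability at most $a$ under every G-StMVAR model of order $p$, at every sample size. The same holds for a test of the existence of the decomposition~(\ref{eq:decomp}). The regimes of $\theta$ in the proof are Gaussian, but they can be replaced by Student's $t$ regimes with large degrees of freedom. The conclusion therefore also holds within the models that have only Student's $t$ regimes.

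\section{Bounded Number of Regimes}\label{sec:bounded}
The models in Theorem~\ref{thm:any} have many regimes, some with small weights and extreme parameters. We now impose compactness, as Virolainen (2021, Assumption~2) does, and replace only his known number of regimes by an upper bound.

\begin{assumption}\label{as:class}
The class $\Theta_M$ consists of the models of order $p$ that satisfy Assumption~\ref{as:id}, have at most $M$ regimes, have all weights at least $\underline\alpha>0$, and have their Gaussian regimes $(\mu,\Sigma)$ and Student's $t$ regimes $(\mu,\Sigma,\nu)$ in two fixed compact sets of admissible values. The true model $\theta_0\in\Theta_M$ has $M_0$ regimes, weights $\alpha_{m,0}$, and impact matrix $W_0$.
\end{assumption}

Let $r$ be the smallest number of Gaussian regimes of $\theta_0$ whose removal leaves a set that is not identifying. Put $r=\infty$ if the Student's $t$ regimes are identifying by themselves, and define
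\begin{equation}\label{eq:k}
k=1+\left\lfloor\frac{M-M_0}{r}\right\rfloor .
\end{equation}
A confidence set $\mathcal C_T$ is called \emph{valid} at level $1-a$, $a\in(0,1)$, if $P_\theta^T(W(\theta)\in\mathcal C_T)\geq1-a$ for all $\theta\in\Theta_M$. Diameters refer to the distance $\varrho$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:class} holds, that the regimes of $\theta_0$ are interior points of the compact sets, and that $\underline\alpha\leq w_k\min_m\alpha_{m,0}$. There are constants $c,C,\varphi_0>0$ and models $\theta_\varphi\in\Theta_M$, $0<\varphi\leq\varphi_0$, such that for all $T\geq1$,
\begin{equation}\label{eq:path}
\varrho(W(\theta_\varphi),W_0)\geq c\varphi,\qquad
\KL(P_{\theta_\varphi}^T\,\|\,P_{\theta_0}^T)\leq CT\varphi^{2k}.
\end{equation}
Consequently, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $T$, every confidence set valid at level $1-a$ satisfies
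\[
P_{\theta_0}^T\big(\mathrm{diam}\,\mathcal C_T\geq c_\varepsilon T^{-1/(2k)}\big)\geq1-2a-\varepsilon .
\]
\end{theorem}

To attain the bound, we invert a conditional moment test in the spirit of Bierens (1982). Let $\psi_1,\psi_2,\dots$ enumerate the functions $Y\mapsto\max\{0,1-|Y-b|/h\}$ with $b\in\mathbb Q^N$ and rational $h>0$. Define
\begin{align}
Z_T(\theta)&=\sum_{l=1}^\infty2^{-l}\Big|\frac1T\sum_{t=1}^T\big(\psi_l(Y_t)-\E_\theta[\psi_l(Y_t)\mid\by_{t-1}]\big)\Big|,\nonumber\\
\mathcal C_T^*&=\big\{W(\theta):\theta\in\Theta_M,\ Z_T(\theta)\leq a^{-1}T^{-1/2}\big\}.\label{eq:cs}
\end{align}
This set uses neither $M_0$ nor the types of the true regimes. Its analysis requires one more condition.

\begin{assumption}\label{as:t}
No two Student's $t$ regimes of $\theta_0$ have both the same mean $\mu$ and the same scale matrix $(\nu-2)\Sigma$.
\end{assumption}

When $M_0=2$, Assumption~\ref{as:t} follows from Assumption~\ref{as:id}, because equal scale matrices give proportional error covariance matrices.

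\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:class}, $\mathcal C_T^*$ is valid at level $1-a$ for every $T$. If Assumption~\ref{as:t} also holds, then under $\theta_0$,
\[
\mathrm{diam}\,\mathcal C_T^*=O_P\big(T^{-1/(2k)}\big).
\]
If, in addition, $\Theta_M$ is restricted to models whose regimes share one mean $\mu$, and $\theta_0$ is such a model, the diameter is $O_P(T^{-1/2})$.
\end{theorem}

Formula~(\ref{eq:k}) has a simple explanation. To move $W$ by more than the usual sampling error, one must change the error covariance matrices of at least $r$ regimes. Only Gaussian regimes can hide such a change, and the spare regimes suffice to split $r$ of them into $k$ pieces each. A Student's $t$ regime cannot hide it, however many nearby regimes replace it. This is the content of Lemma~\ref{lem:t} in Appendix~\ref{ap:prop}, whose proof uses the Toeplitz structure implied by stationarity.

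\section{Implications for Building a Structural G-StMVAR Model}\label{sec:build}
Table~\ref{tab:rates} lists the optimal orders in some leading cases. A valid procedure must pay these prices at the true model, even though the spare regimes are absent from it.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
True regimes & $M=3$ & $M=4$ & $M=5$ & $M=7$\\
\hline\\[-2ex]
Two, both Student's $t$ & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$\\
Two, at least one Gaussian & $T^{-1/4}$ & $T^{-1/6}$ & $T^{-1/8}$ & $T^{-1/12}$\\
Three Gaussian, any two identifying & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/4}$ & $T^{-1/6}$\\
\hline
\end{tabular}
\caption{Optimal order of the diameter of a valid confidence set for the impact matrix, under the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\label{tab:rates}
\end{table}

Selecting the number of regimes first does not avoid the problem. Suppose that $k\geq2$ in Theorem~\ref{thm:lower} and that, under $\theta_0$, a confidence set lies within $O_P(T^{-1/2})$ of $W_0$. A Wald set computed after consistent selection does so whenever the usual asymptotic theory applies. Choose $\varphi_T$ with $T^{1/2}\varphi_T\to\infty$ and $T\varphi_T^{2k}\to0$. By~(\ref{eq:path}), the coverage of the set under $\theta_{\varphi_T}\in\Theta_M$ tends to zero.

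The Euro area application of Virolainen (2021) uses two Student's $t$ regimes. If that specification and Assumption~\ref{as:id} are correct, it belongs to the favourable first row of the table. Our results thus give a reason, beyond fit, to care whether a regime is Gaussian or Student's $t$.

\section{Conclusion}
Inference on the impact matrix of the G-StMVAR model cannot be extended to an unrestricted collection of regimes. With a bounded number of regimes from a compact set, and under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:upper}, it extends at the exact rate $T^{-1/(2k)}$. The coverage of our confidence set is uniform over the class, but the bound on its diameter is for a fixed true model. We have not determined the worst-case diameter over the class, nor the rate when the weights may be arbitrarily small. The set~(\ref{eq:cs}) serves to show that the lower bound is sharp, and a computationally convenient version remains to be developed.

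\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bacchiocchi, E., Bastianin, A., Kitagawa, T., and Mirto, E. (2024). Partially identified heteroskedastic SVARs. arXiv:2403.06879.

Beylkin, G. and Monz\'on, L. (2010). Approximation by exponential sums revisited. \emph{Applied and Computational Harmonic Analysis}, 28, 131--149.

Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics}, 20, 105--134.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics}, 23, 221--233.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.

Ho, N. and Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

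Indritz, J. (1961). An inequality for Hermite polynomials. \emph{Proceedings of the American Mathematical Society}, 12, 981--983.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. \emph{Proceedings of the 42nd ACM Symposium on Theory of Computing}, 553--562.

Koles\'ar, M. and Plagborg-M{\o}ller, M. (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. \emph{Journal of Business \& Economic Statistics}, 43.

Lanne, M. and L\"utkepohl, H. (2010). Structural vector autoregressions with nonnormal residuals. \emph{Journal of Business \& Economic Statistics}, 28, 159--168.

Lanne, M., L\"utkepohl, H., and Maciejowska, K. (2010). Structural vector autoregressions with Markov switching. \emph{Journal of Economic Dynamics and Control}, 34, 121--131.

Lewis, D. J. (2022). Robust inference in models identified via heteroskedasticity. \emph{Review of Economics and Statistics}, 104, 510--524.

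Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 2547--2554.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics}, 85, 777--792.

Shang, F. and Wo\'zniak, T. (2026). Identification verification for structural vector autoregressions with sparse heterogeneous Markov switching heteroskedasticity. arXiv:2603.16035.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56, 385--458.

Virolainen, S. (2021). Gaussian and Student's $t$ mixture vector autoregressive model with application to the effects of the Euro area monetary policy shock. arXiv:2109.13648, revised version.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika}, 50, 129--134.

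Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
\par\endgroup

\appendix

\section{Properties of Gaussian and Student's $t$ Regimes}\label{ap:prop}
Write $f_0=f_{\theta_0}$. For $T\geq1$,
\begin{equation}\label{eq:sample}
\KL(P_\theta^T\|P_{\theta_0}^T)\leq T\,\KL(f_\theta\|f_0),\qquad
\TV(P_\theta^T,P_{\theta_0}^T)\leq(2T+1)\|f_\theta-f_0\|_1 .
\end{equation}
Indeed, by~(\ref{eq:trans}), stationarity, and the chain rule, the first left side equals $T\,\KL(f_\theta\|f_0)-(T-1)\KL(\bar f_\theta\|\bar f_0)$. For the second inequality, replace the initial density and the $T$ transition densities one at a time. The initial density costs at most $\|f_\theta-f_0\|_1$. Each transition costs at most $\int\bar f_0|f_\theta/\bar f_\theta-f_0/\bar f_0|\leq2\|f_\theta-f_0\|_1$.

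For a Student's $t$ regime we use the parameter $\eta=(\mu,S,s)$, where $S=(\nu-2)\Sigma\in\mathcal T$ and $s=(\nu+N)/2$. Its density is
\begin{equation}\label{eq:q}
f_\eta=c(S,s)\,q^{-s},\qquad q(Y)=1+(Y-J\mu)'S^{-1}(Y-J\mu).
\end{equation}

\begin{lemma}\label{lem:sep}
Let $q_1,\dots,q_L$ be distinct functions of the form in~(\ref{eq:q}). Let $h_l$ be a finite sum of terms $R\,q_l^{-s}\log^iq_l$, where $i\geq0$ is an integer and $R$ is a polynomial of degree less than $2s$. Let $h_0$ be a finite sum of distinct Gaussian densities multiplied by polynomials. If $h_0+h_1+\dots+h_L=0$ on $\R^N$, then $h_1=\dots=h_L=0$ and all the polynomials in $h_0$ vanish.
\end{lemma}

\noindent\textbf{Proof.}
The $q_l$ are distinct and have minimum one, so no two are proportional. The same is then true of their restrictions to almost every line. On such a line they are real quadratics in one variable without real zeros, so no two have a complex zero in common.

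Fix $l\geq1$, and let $\zeta,\bar\zeta$ be the zeros of $q_l$. The function $h_l$ is holomorphic in the complex plane cut along the two vertical rays that lead from $\zeta$ and $\bar\zeta$ away from the real axis, and it tends to zero at infinity. Continue the assumed identity from the real axis to a small disc around $\zeta$, avoiding the cuts and the zeros of the other quadratics. All the other terms are holomorphic in this disc, so $h_l$ extends holomorphically to it. Its values on the two sides of the cut agree near $\zeta$, and hence along the whole cut. The same applies at $\bar\zeta$. Thus $h_l$ is entire, and it vanishes by Liouville's theorem. By continuity, $h_l=0$ on $\R^N$.

The claim about $h_0$ is now the classical linear independence, over the polynomials, of exponentials of polynomials with nonconstant differences. $\blacksquare$

\medskip
Distinct powers of one $q$ are linearly independent. Lemma~\ref{lem:sep} therefore also shows that $f_\theta$ determines the regimes and weights of $\theta$.

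\begin{lemma}[Zhang and Zhang, 2026, Theorem~2.2]\label{lem:gauss}
If a mixture of $l$ univariate Gaussian distributions with positive weights has the same first $2l$ moments as a Gaussian distribution, then every component equals that distribution.
\end{lemma}

The lemma can also be checked as follows. A nonzero linear combination of $l+1$ Gaussian densities with distinct variances has at most $2l$ zeros (Kalai, Moitra, and Valiant, 2010). By perturbing the variances, the difference of the two densities in the lemma has at most $2l$ sign changes. Unless it vanishes, a polynomial of degree at most $2l$ with the same sign changes has a nonzero integral against it.

In the next lemma, $\partial_e$ is the derivative with respect to $\eta$ in the direction $e=(v,\Gamma,\sigma)\in\R^d\times\mathcal T\times\R$.

\begin{lemma}\label{lem:t}
Let $b\in\R$, and let $e,e_1,\dots,e_l$ be any finite number of directions. If
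\begin{equation}\label{eq:second}
bf_\eta+\partial_ef_\eta+\frac12\sum_{j=1}^l\partial_{e_j}^2f_\eta=0\quad\text{on }\R^N,
\end{equation}
then $b=0$ and $e=e_1=\dots=e_l=0$.
\end{lemma}

\noindent\textbf{Proof.}
Put $z=S^{-1}(Y-J\mu)$, so that $q=1+z'Sz$ and $-\partial_eq=R_e:=2v'J'z+z'\Gamma z$. For constants $c_e$ and $c_e'$,
\begin{align*}
\partial_e\log f_\eta&=c_e-\sigma\log q+sR_e/q,\\
\partial_e^2\log f_\eta&=c_e'+(2\sigma R_e-s\,\partial_e^2q)/q+sR_e^2/q^2,
\end{align*}
where $\partial_e^2q$ is a polynomial in $z$. Also $\partial_e^2f_\eta/f_\eta=(\partial_e\log f_\eta)^2+\partial_e^2\log f_\eta$.

After division by $f_\eta$, the left side of~(\ref{eq:second}) is a polynomial in $\log q$ with rational coefficients. These coefficients must vanish, as is seen by comparing growth along lines. Write $e_j=(v_j,\Gamma_j,\sigma_j)$. The coefficient of $\log^2q$ is $\sum_j\sigma_j^2/2$, so every $\sigma_j$ is zero. The coefficient of $\log q$ is then $-\sigma$, so $\sigma=0$. What remains is $s(s+1)\sum_jR_{e_j}^2/(2q^2)$ plus a polynomial divided by $q$. Hence $q$ divides $\sum_jR_{e_j}^2$.

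If $x$ is real and $x'Sx=1$, then $q$ vanishes at $z=\mathrm ix$. Taking the real part of $\sum_jR_{e_j}(\mathrm ix)^2=0$ and homogenizing gives
\begin{equation}\label{eq:sos}
\sum_j(x'\Gamma_jx)^2=4\,x'Sx\sum_j(v_j'J'x)^2\qquad\text{for all }x\in\R^N.
\end{equation}
Take $x=(\xi+\epsilon\one_{p+1})\otimes u$, where $\xi=(1,0,\dots,0,-1)\in\R^{p+1}$ and $0\neq u\in\R^d$. The matrix $\gamma_j=(I_{p+1}\otimes u)'\Gamma_j(I_{p+1}\otimes u)$ is symmetric Toeplitz, so it commutes with reversal of the coordinates. Reversal fixes $\one_{p+1}$ and changes the sign of $\xi$, and therefore $\xi'\gamma_j\one_{p+1}=0$. Thus
\[
x'\Gamma_jx=\xi'\gamma_j\xi+\epsilon^2\one_{p+1}'\gamma_j\one_{p+1},\qquad J'x=\epsilon(p+1)u .
\]
Setting $\epsilon=0$ in~(\ref{eq:sos}) gives $\xi'\gamma_j\xi=0$ for all $j$, so its left side is $O(\epsilon^4)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $v_j'u=0$. As $u$ is arbitrary, $v_j=0$, and~(\ref{eq:sos}) then gives $\Gamma_j=0$.

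Equation~(\ref{eq:second}) has been reduced to $b+c_e+sR_e/q=0$. At $z=0$ this gives $b+c_e=0$, so $R_e=0$. Hence $e=0$, $c_e=0$, and $b=0$. $\blacksquare$

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:split}}
Write $\Omega=\Omega(\Sigma)$ and $D=UU'$, where $U$ is $(d\times\ell)$. Let $J_p=\one_p\otimes I_d$, $G=J_p'\Sigma_p^{-1}J_p$, and $L=I_d-\sum_iA_i$, which is invertible by stability. Define
\[
F=I_\ell+U'(L^{-1})'GL^{-1}U,\qquad V=L^{-1}UF^{-1/2}.
\]
Then $I_\ell-V'GV=F^{-1}$. The change of variables $(y_t,\by_{t-1})\mapsto(y_t-\boldsymbol A\by_{t-1},\by_{t-1})$ turns $\Sigma$ into $\mathrm{diag}(\Omega,\Sigma_p)$ and $J$ into the matrix with blocks $L$ and $J_p$. Hence
\[
K:=V'J'\Sigma^{-1}JV=V'L'\Omega^{-1}LV+V'GV=I_\ell-F^{-1/2}(I_\ell-U'\Omega^{-1}U)F^{-1/2}.
\]
Since $\Omega-UU'$ is positive definite, so is $I_\ell-U'\Omega^{-1}U$. The eigenvalues $\tau_1,\dots,\tau_\ell$ of $K$ therefore lie in $(0,1)$, which makes $\Sigma_D$ positive definite. It belongs to $\mathcal T$ because all blocks of $JVV'J'$ are equal.

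The change of variables preserves the Schur complement in~(\ref{eq:yw}). By the Woodbury identity,
\begin{align*}
\Omega(\Sigma_D)&=\Omega-LV\big[I_\ell+V'J_p'(\Sigma_p-J_pVV'J_p')^{-1}J_pV\big]V'L'\\
&=\Omega-LV(I_\ell-V'GV)^{-1}V'L'=\Omega-UU'.
\end{align*}
This proves~(i). With $\tau=\max_i\tau_i$, Part~(iii) follows from $\|V\|\leq\|L^{-1}U\|$ and the definition of $K$.

For~(ii), multiply $V$ on the right by an orthogonal matrix that diagonalizes $K$. This leaves $\Sigma_D$ unchanged. An affine map then turns the original regime into the standard normal distribution. It turns $g_k$ into a product of $N-\ell$ standard normal densities and the $\ell$ densities $\E\,n_1(\cdot;\sqrt{\tau_i}X_i,1-\tau_i)$. In terms of the Hermite polynomials $\mathrm{He}_l$, Mehler's formula reads
\[
\frac{n_1(z;\sqrt{\tau_i}\,x,1-\tau_i)}{n_1(z;0,1)}=\sum_{l\geq0}\frac{\tau_i^{l/2}}{l!}\mathrm{He}_l(x)\mathrm{He}_l(z).
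\]
The $\chi^2$-divergence of the $i$th factor from the standard normal is thus $\sum_{l\geq1}\tau_i^l(\E\,\mathrm{He}_l(X_i))^2/l!$, and the terms with $l<2k$ vanish.

For the other terms we use $|\mathrm{He}_l(x)|\leq\sqrt{l!}\,e^{x^2/4}$ (Indritz, 1961). The error of Gauss quadrature is a positive multiple of a value of the $2k$th derivative of the integrand. The even moments of $X_i$ are therefore at most those of the standard normal, and $\E\,e^{X_i^2/4}\leq\sqrt2$. The $\chi^2$-divergence is consequently at most $2\tau^{2k}/(1-\tau)$. Since $\KL$ is bounded by $\chi^2$ and adds over the factors, (ii) follows. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:any}}
Put $\delta=\varepsilon/(2T+1)$. Given a positive diagonal matrix $\Lambda$, we approximate each regime of $\theta_0$ within $\delta$ in $L^1$ by a mixture of Gaussian regimes whose error covariance matrices are multiples of $W\Lambda W'$. We do this for $\Lambda=I_d$ and $\Lambda=\mathrm{diag}(1,\dots,d)$ and average the two resulting mixtures. The model so obtained satisfies Assumption~\ref{as:id} and has impact matrix $W$, and~(\ref{eq:sample}) gives the required distance.

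For a Gaussian regime, choose $c>0$ such that $D=\Omega(\Sigma)-cW\Lambda W'$ is positive definite. By Lemma~\ref{lem:split} and Pinsker's inequality, $k=O(\log(1/\delta))$ gives an $L^1$ error of at most $\delta/2$, using $k^d$ regimes. By rescaling around $\mu$, the same $k$ works for every regime $(\mu,c'\Sigma)$ with $c'>0$.

It remains to approximate a Student's $t$ regime within $\delta/2$ by $O(\log^2(1/\delta))$ Gaussian regimes of this form. We use the classical discretization of the gamma integral (see Beylkin and Monz\'on, 2010). In the notation of~(\ref{eq:q}),
\[
f_\eta(Y)=\int_\R\omega(x)\,n_N(Y;J\mu,e^{-x}S)\,dx,
\]
where the density $\omega(x)$ is proportional to $\exp(\nu x/2-e^x/2)$. The integrand is a constant times $\exp(sx-e^xq/2)$. It is analytic and decays uniformly in the strip $|\mathrm{Im}\,x|<\pi/3$. The integral of its modulus along any horizontal line in the strip is at most $2^sf_\eta(Y)$.

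If an integrand has these properties in a strip of half-width $b$, with integrals bounded by $B$, the trapezoidal rule with step $h$ has error at most $2B/(e^{2\pi b/h}-1)$ (Trefethen and Weideman, 2014, Theorem~5.1). A step $h\leq1$ with $1/h=O(\log(1/\delta))$ thus gives an $L^1$ error of at most $\delta/8$. The nodes with $|x|>x_0$ have total weight $O(e^{-x_0})$, so discarding them costs at most $\delta/8$ for some $x_0=O(\log(1/\delta))$. Normalizing the remaining $O(\log^2(1/\delta))$ weights at most doubles the error. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
Suppose first that $r<\infty$. Choose a set $\mathcal R$ of $r$ Gaussian regimes and indices $i\neq j$ such that $\lambda_{mi}/\lambda_{mj}$ is constant over $m\notin\mathcal R$. Rescale the columns of $W_0$ so that this constant is one. Let $O_\varphi$ be the rotation by the angle $\varphi$ in the $(i,j)$ coordinate plane, and put $W_\varphi=W_0O_\varphi$. For small $\varphi$, the $i$th column of $W_\varphi$ is at distance at least a constant times $\varphi$ from the line spanned by any column of $W_0$. Hence $\varrho(W_\varphi,W_0)\geq c\varphi$.

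We have $\Omega_m=W_\varphi(O_\varphi'\Lambda_mO_\varphi)W_\varphi'$. For $m\notin\mathcal R$ the middle factor equals $\Lambda_m$, and we leave the regime unchanged. For $m\in\mathcal R$ its only possibly nonzero off-diagonal entries are in positions $(i,j)$ and $(j,i)$, with a common value $x_m=O(\varphi)$. Let $u_m$ have $1$ in position $i$, the sign of $x_m$ in position $j$, and zeros elsewhere, and put
\[
D_m=|x_m|\,W_\varphi u_mu_m'W_\varphi'.
\]
Then $\Omega_m-D_m=W_\varphi\tilde\Lambda_mW_\varphi'$, where $\tilde\Lambda_m=\Lambda_m+O(\varphi)$ is diagonal. If $D_m\neq0$, it has rank one, and we replace the regime by the $k$ regimes of Lemma~\ref{lem:split}.

The resulting model $\theta_\varphi$ has at most $M_0+r(k-1)\leq M$ regimes, with weights at least $\underline\alpha$. By Lemma~\ref{lem:split}(iii), its regimes tend to those of $\theta_0$ as $\varphi\to0$. For small $\varphi$ they therefore lie in the compact sets and are identifying. Thus $\theta_\varphi\in\Theta_M$ and $W(\theta_\varphi)=W_\varphi$. Since $\tau=O(\varphi)$, joint convexity of $\KL$ and Lemma~\ref{lem:split}(ii) give $\KL(f_{\theta_\varphi}\|f_0)=O(\varphi^{2k})$. Now~(\ref{eq:path}) follows from~(\ref{eq:sample}).

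If $r=\infty$, then $k=1$. Take any $i\neq j$, and replace each $\Omega_m$ by $W_\varphi\Lambda_mW_\varphi'$, keeping the weights, means, autoregressive matrices, and degrees of freedom fixed. Each $\Sigma_m$ moves by $O(\varphi)$. The second derivatives of the log densities with respect to $\Sigma$ are locally bounded by a multiple of $1+|Y|^2$. Each regime therefore contributes $O(\varphi^2)$ to the divergence, and~(\ref{eq:path}) follows as before.

We conclude with the usual two-point argument (cf.\ Low, 1997). Take $\varphi=c'T^{-1/(2k)}$, with $c'\leq\varphi_0$ so small that Pinsker's inequality gives $\TV(P_{\theta_\varphi}^T,P_{\theta_0}^T)\leq\varepsilon$. Under $\theta_0$, a valid set contains $W_0$ with probability at least $1-a$ and $W_\varphi$ with probability at least $1-a-\varepsilon$. It contains both with probability at least $1-2a-\varepsilon$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
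Under $\theta$, the summands over $t$ in $Z_T(\theta)$ are martingale differences bounded by one. Hence $\E_\theta Z_T(\theta)\leq T^{-1/2}$, and validity follows from Markov's inequality.

Let $\mathcal B$ be the Banach space of continuous functions on $\R^N$ with finite norm $\|h\|_*=\sup_Y(1+|Y|)^{N+1}|h(Y)|$. Convergence in $\mathcal B$ implies convergence in $L^1$ and uniform convergence of the marginals of $p$ observations. Since $\nu>2$, all parameter derivatives of a regime density are $O((1+|Y|)^{-N-2})$, locally uniformly in the parameters. The densities are thus smooth functions of the parameters with values in $\mathcal B$.

Consider any sequence of models in $\Theta_M$ with densities $f\neq f_0$, and put $\delta=\|f-f_0\|_*$. We suppress the index of the sequence. We show that, along a subsequence,
\begin{enumerate}
\item[(i)] $f$ converges in $\mathcal B$ to a mixture of regimes $f_\infty$, and $(f-f_0)/\delta$ converges in $\mathcal B$;
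\item[(ii)] $\varrho(W,W_0)=O(\delta^{1/k})$, with $k$ replaced by one if the regimes share one mean.
\end{enumerate}

\noindent\textbf{Proof of (i).}
By compactness, we may assume that the number and types of the regimes are fixed and that their parameters and weights converge. If $f_\infty\neq f_0$, then $\delta$ has a positive limit and both claims are immediate. Suppose that $f_\infty=f_0$. The weights are at least $\underline\alpha$, so by the remark after Lemma~\ref{lem:sep} every regime converges to a true regime of the same type.

Let $k_m\geq1$ be the number of regimes converging to the true regime $f_{m,0}$. Sums over $j$ below run over these regimes. Then $f-f_0=\sum_mh_m$, where $h_m=\sum_j\alpha_jf_j-\alpha_{m,0}f_{m,0}$. We expand each $h_m$ in $\mathcal B$ as
\begin{equation}\label{eq:exp}
h_m=\mathcal L_m\beta_m+o(|\beta_m|),
\end{equation}
where $\beta_m$ is a finite vector of coefficients and $\mathcal L_m$ is a fixed linear map.

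Suppose that $f_{m,0}$ is Gaussian. Let $v_j$ and $\Gamma_j$ be the deviations of $\mu_j$ and $\Sigma_j$ from their limits, and put $\rho=\max_j(|v_j|+\|\Gamma_j\|^{1/2})$. Define homogeneous polynomials $H_l$ of degree $l$ by
\[
\sum_j\alpha_j\exp\big(\lambda v_j'J'x+\lambda^2x'\Gamma_jx/2\big)-\alpha_{m,0}=\sum_{l\geq0}\lambda^lH_l(x),
\]
and let $\beta_m$ collect the coefficients of $H_0,\dots,H_{2k_m}$. Apply Taylor's theorem along the curves on which the deviations are $(\lambda v_j,\lambda^2\Gamma_j)$. With $\nabla$ the gradient in $Y$, this gives
\[
h_m=\sum_{l=0}^{2k_m}H_l(-\nabla)f_{m,0}+O(\rho^{2k_m+1}),
\]
where the coefficients are identified by taking Fourier transforms. The sum defines $\mathcal L_m\beta_m$, and the Fourier transform also shows that $\mathcal L_m$ is injective.

If $H_1,\dots,H_{2k_m}$ all vanish, fix $x$ and a large constant $c$. The univariate Gaussian mixture with weights proportional to $\alpha_j$, means $v_j'J'x$, and variances $c+x'\Gamma_jx$ then has the first $2k_m$ moments of $n_1(\cdot;0,c)$. By Lemma~\ref{lem:gauss}, $v_j'J'x=x'\Gamma_jx=0$ for all $j$ and $x$, so $\rho=0$. The coefficients of $H_1,\dots,H_{2k_m}$ therefore have norm bounded away from zero on the compact set where $\rho=1$ and $\alpha_j\in[\underline\alpha,1]$. Replacing $(v_j,\Gamma_j)$ by $(\lambda v_j,\lambda^2\Gamma_j)$ multiplies $H_l$ by $\lambda^l$. Hence, for $\rho\leq1$,
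\begin{equation}\label{eq:rho}
\rho^{2k_m}\leq C|\beta_m|,
\end{equation}
which proves~(\ref{eq:exp}).

Suppose next that $f_{m,0}$ is a Student's $t$ regime, and let $e_j$ be the deviation of $\eta_j$ from its limit, written as a column vector. Put
\[
\beta_m=\Big(\sum_j\alpha_j-\alpha_{m,0},\ \sum_j\alpha_je_j,\ \sum_j\alpha_je_je_j'\Big).
\]
The second-order Taylor expansion of $h_m$ is linear in $\beta_m$. Its remainder is $O(\max_j|e_j|^3)=o(|\beta_m|)$, which proves~(\ref{eq:exp}). By Lemma~\ref{lem:t}, $\mathcal L_m$ does not vanish at any nonzero vector whose third component is positive semidefinite.

Stack the $\beta_m$ into $\beta$, which is nonzero because $f\neq f_0$. Along a subsequence, $\beta/|\beta|$ converges to a unit vector $\beta^*$, and positive semidefiniteness is preserved in the limit. By~(\ref{eq:exp}),
\[
(f-f_0)/|\beta|\to\sum_m\mathcal L_m\beta_m^*\quad\text{in }\mathcal B.
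\]
By Assumption~\ref{as:t}, the true Student's $t$ regimes have distinct quadratics $q$. If the limit were zero, Lemma~\ref{lem:sep} would give $\mathcal L_m\beta_m^*=0$ for every $m$, and hence $\beta^*=0$. The limit is therefore nonzero. This proves~(i) and shows that $|\beta|=O(\delta)$.

\medskip
\noindent\textbf{Proof of (ii).}
For each true regime we construct a matrix $\bar\Omega_m$ that is close to its error covariance matrix $\Omega_{m,0}$ and for which $W^{-1}\bar\Omega_m(W^{-1})'$ is diagonal. For a Gaussian regime, take $\bar\Omega_m=\sum_j\alpha_j\Omega(\Sigma_j)/\sum_j\alpha_j$. By~(\ref{eq:rho}),
\[
\bar\Omega_m-\Omega_{m,0}=O(\rho^2)=O(\delta^{1/k_m}).
\]
For a Student's $t$ regime, take the same weighted average of the matrices $\Omega(S_j)/(\nu_{m,0}-2)$, which are positive multiples of $\Omega(\Sigma_j)$. A Taylor expansion of $\Omega(\cdot)$ gives
\[
\bar\Omega_m-\Omega_{m,0}=O\Big(\Big|\sum_j\alpha_je_j\Big|+\sum_j\alpha_j|e_j|^2\Big)=O(\delta).
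\]

Fewer than $r$ Gaussian regimes have $k_m\geq k+1$, since otherwise there would be at least $M_0+rk>M$ regimes. By the definition of $r$, the remaining true regimes form an identifying set $\mathcal I$, and
\begin{equation}\label{eq:good}
\bar\Omega_m-\Omega_{m,0}=O(\delta^{1/k}),\qquad m\in\mathcal I.
\end{equation}

If the regimes share one mean, the deviations $v_j$ near a Gaussian regime have a common value $v$. Then $H_1$ gives $v=O(\delta)$, and $H_2$ gives $\sum_j\alpha_j\Gamma_j=O(\delta)$. If $k_m\geq2$, the coefficients of $H_4$ are $O(\delta)$ and differ from those of $\sum_j\alpha_j(x'\Gamma_jx)^2/8$ by $O(\delta^2)$. Hence $\sum_j\|\Gamma_j\|^2=O(\delta)$, which also holds if $k_m=1$. The Taylor expansion of $\Omega(\cdot)$ now gives~(\ref{eq:good}) for all regimes, with $k$ replaced by one.

Scale the columns of $W$ so that $WW'=\bar\Omega_1$. Along a subsequence, $W$ converges to a nonsingular matrix that diagonalizes every $\Omega_{m,0}$. By Assumption~\ref{as:id}, this limit is $W_0$ up to order and scale. After reordering and rescaling the columns, $W^{-1}W_0=I_d+\Delta$, where $\Delta\to0$ has zero diagonal. Write $\Omega_{m,0}=W_0\Lambda_mW_0'$. By~(\ref{eq:good}), the off-diagonal entries of $(I_d+\Delta)\Lambda_m(I_d+\Delta)'$ are $O(\delta^{1/k})$ for $m\in\mathcal I$, so
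\[
\lambda_{mj}\Delta_{ij}+\lambda_{mi}\Delta_{ji}=O(\delta^{1/k}+\|\Delta\|^2),\qquad i\neq j.
\]
For each pair $(i,j)$, two regimes in $\mathcal I$ have different ratios $\lambda_{mi}/\lambda_{mj}$, and their equations form a nonsingular linear system. Hence $\|\Delta\|=O(\delta^{1/k}+\|\Delta\|^2)$. As $\Delta\to0$, this proves~(ii).

\medskip
\noindent\textbf{The diameter.}
Let $\pi_T$ be the empirical distribution of $\by_0,\dots,\by_{T-1}$. By ergodicity, it almost surely converges weakly to the distribution with density $\bar f_0$. Fix such a realization, and put
\[
Q_T(\theta)=\sum_{l=1}^\infty2^{-l}\Big|\iint\psi_l(y,\by)\Big(\frac{f_\theta(y,\by)}{\bar f_\theta(\by)}-\frac{f_0(y,\by)}{\bar f_0(\by)}\Big)dy\,\pi_T(d\by)\Big|.
\]
We claim that there is $c>0$ such that, for all large $T$,
\begin{equation}\label{eq:mod}
Q_T(\theta)\geq c\,\varrho(W(\theta),W_0)^k\qquad\text{for all }\theta\in\Theta_M.
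\end{equation}

Otherwise, there is a sequence of models with $\varrho(W,W_0)>0$, and of sample sizes tending to infinity, along which $Q_T/\varrho^k\to0$. These models have $f\neq f_0$. Pass to a subsequence as in (i) and (ii). Then $Q_T/\delta\to0$ and $(f-f_0)/\delta\to g$, where $\|g\|_*=1$ and $\int g=0$. Integrating out either the newest or the oldest observation from $g$ gives the same function $\bar g$. Moreover, locally uniformly,
\[
\frac1\delta\Big(\frac f{\bar f}-\frac{f_0}{\bar f_0}\Big)
=\frac{(f-f_0)-(\bar f-\bar f_0)f_0/\bar f_0}{\delta\,\bar f}
\to\kappa:=\frac{g-\bar gf_0/\bar f_0}{\bar f_\infty}.
\]
Each $\psi_l$ is continuous and has compact support, so weak convergence of $\pi_T$ gives $\int\psi_l\kappa\bar f_0=0$ for every $l$. Since $\kappa$ is continuous, $\kappa=0$. That is, $g=\bar gf_0/\bar f_0$.

Integrating out the oldest observation shows that the signed measure with density $\bar g$ is invariant for the true Markov chain $\by_t$. The $p$-step transition density of this chain is everywhere positive. It therefore strictly decreases the $L^1$ norm of any integrable function that takes both signs on sets of positive measure. Thus $\bar g$ has one sign, and $\int\bar g=0$ forces $\bar g=0$. Then $g=0$, a contradiction. This proves~(\ref{eq:mod}).

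Finally, every $\theta$ retained in~(\ref{eq:cs}) satisfies
\[
Q_T(\theta)\leq Z_T(\theta)+Z_T(\theta_0)\leq a^{-1}T^{-1/2}+Z_T(\theta_0),
\]
and the right side is $O_P(T^{-1/2})$ under $\theta_0$. By~(\ref{eq:mod}), the whole of $\mathcal C_T^*$ lies within $O_P(T^{-1/(2k)})$ of $W_0$. When the regimes share one mean, the same argument applies with $k$ replaced by one. $\blacksquare$

\end{document}
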